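# Convergence to Uniform Flow for Traffic Mean Field Games with non-separable Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the stochastic mean field game of traffic flow MFG-LWR on a ring road, together with its extension by a local interaction cost. The Hamiltonian is non-separable and violates the Lasry–Lions monotonicity condition, and we show that the game can have three equilibria. Nevertheless, no equilibrium can sustain a traffic wave. We prove that every equilibrium is exponentially close to uniform flow away from the ends of the time interval, with an explicit and optimal rate. The constant is independent of the horizon, and it depends on the initial and terminal data only through two conserved averages. No smallness is assumed, and the interaction may be strongly attractive. The proof rests on a dissipation identity produced by the non-separable term. The conclusion fails without that term, and it fails in dimension two. We also prove that classical solutions exist for all smooth data and all horizons.

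## 1. Introduction

Mean Field Games (MFGs) describe Nash equilibria of large populations of rational agents [2]. In the traffic model of Huang, Di, Du and Chen [3], the agents are autonomous vehicles on a ring road $\mathbb T=\mathbb R/\mathbb Z$. A vehicle with speed $u$ pays $\frac12(u-U(\rho))^2+f(\rho)$ per unit time, where $\rho$ is the local density, $U$ is a decreasing speed–density relation and $f$ is an interaction cost. With a noise of intensity $\nu>0$, the density and the optimal cost $V$ solve

$$
\begin{cases}
V_t+\nu V_{xx}-H(\rho,V_x)=0,\\
\rho_t-\nu\rho_{xx}-\big(\rho\,H_p(\rho,V_x)\big)_x=0,
\end{cases}\tag{1}
$$

with the non-separable Hamiltonian

$$H(\rho,p)=\tfrac12p^2-U(\rho)\,p-f(\rho).\tag{2}$$

The optimal speed is $u=U(\rho)-V_x$, and the usual conditions are

$$\rho(0,x)=\rho_0(x),\qquad V(T,x)=g(x).\tag{3}$$

The choice $U(\rho)=1-\rho$, $f=0$ gives the stochastic MFG-LWR system. Assouli and Missaoui [1] use it to test their deep learning method for non-separable Hamiltonians, and they assess the output by plotting the flux $q=\rho u$ against $\rho$, that is, by the fundamental diagram. This raises a question about the game itself. *Must its equilibria settle on the fundamental diagram, or can rational drivers sustain stop-and-go waves?*

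The main difficulty is the lack of monotonicity. The Lasry–Lions condition for non-separable Hamiltonians (see [5]) reads here

$$4\big(f'(\rho)+p\,U'(\rho)\big)\ge\rho\,U'(\rho)^2 .$$

For MFG-LWR this is $V_x\le-\rho/4$, which fails at every critical point of $V$ where $\rho>0$. Non-monotone games can have oscillating and time-periodic equilibria [6, 7]. The global convergence results known to us require some form of monotonicity or a weak interaction [8–11].

*Contributions.* We show that the non-separable term excludes persistent waves, whatever the sign and size of the interaction. Every solution of (1) satisfies an exponential turnpike estimate around uniform flow, with the optimal rate and with a constant that is uniform over the data. In particular, the only solutions defined for all times are the uniform flows. We also prove global existence of classical solutions, and we show that the stochastic MFG-LWR system can have several solutions. Thus the convergence holds in a regime where uniqueness fails.

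*Contents.* Section 2 presents the dissipation identity and the method. Section 3 states the main results. Section 4 reviews earlier work. Section 5 gives counterexamples and applies the results to traffic models, and Section 6 concludes. The theorems are proved in the appendices.

## 2. Methodology

A *solution* of (1) on a time interval $I$ is a smooth pair $(\rho,V)$ on $I\times\mathbb R$ such that $\rho\ge0$, and $\rho$ and $p=V_x$ are 1-periodic in $x$. Integrals without limits and the norms $\|\cdot\|_r$ are taken over $\mathbb T$. The averages

$$m=\int\rho,\qquad \bar p=\int V_x$$

do not depend on time, and we assume $m>0$. The number $\bar p$ is a toll per unit distance, or a reward if it is negative. It vanishes when $V$ is periodic. The *uniform flow* is the solution with $\rho\equiv m$ and $V_x\equiv\bar p$.

Define $\eta$ by $\eta''=-U'$ and $\eta(m)=\eta'(m)=0$, and set

$$\mathcal E(t)=\int\big[(\rho-m)\,p+\eta(\rho)\big],\qquad D(t)=-\nu\int U'(\rho)\,\rho_x^2 .$$

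**Proposition 2.1.** *Let $H(\rho,p)=H_0(p-U(\rho))-F(\rho)$, where $H_0$, $U$ and $F$ are smooth. Then every solution of (1) satisfies*

$$\mathcal E'(t)=-D(t).\tag{4}$$

*Proof.* We have $p_t=-\nu p_{xx}+H_pp_x+H_\rho\rho_x$. The diffusion terms cancel in the derivative of $\int\rho p$, and so do the terms $\rho H_pp_x$. Hence

$$\frac d{dt}\int\rho p=\int\rho H_\rho\rho_x,\qquad \frac d{dt}\int\eta(\rho)=-D+\int\rho\,U'(\rho)H_p\,\rho_x .$$

Since $H_\rho+U'H_p=-F'(\rho)$, the sum of the two expressions is $-D-\int\rho F'(\rho)\rho_x=-D$. ∎

The Hamiltonian (2) has this form, with $H_0(\xi)=\xi^2/2$ and $F=f+U^2/2$. The interaction $f$ does not appear in (4). If $U$ is constant, then (4) is the conservation of momentum for a separable game (see [17]). If $U'<0$, it is a dissipation law.

The functional $\mathcal E$ is bounded neither above nor below, so (4) alone does not give convergence. We first combine it with a Riccati inequality for $\int V-\min V$, which bounds $\mathcal E$ independently of the data. We then subtract a small multiple of $\int p^2$ to obtain a strict Lyapunov functional. The spectrum of the linearized system gives the final rate.

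**Remark 2.1.** The substitution

$$V\to V-\bar px,\qquad U\to U-\bar p,\qquad f\to f+\bar p\,U-\bar p^2/2$$

preserves (1)–(2) and the assumptions below. In the proofs we may therefore take $\bar p=0$, so that $V$ is periodic.

## 3. Convergence

We consider (1)–(2) with $\nu>0$, under the following assumptions.

- **(H1):** $U\in C^\infty([0,\infty))$, and $\ell\le-U'\le1/\ell$ for some $\ell>0$.
- **(H2):** $f\in C^\infty([0,\infty))$, and $|f'(r)|\le L(1+r)^{\gamma-1}$ for some $L>0$ and $\gamma\in[2,3)$.

No sign is imposed on $f'$, and $L$ is arbitrary. With the principal square root, define

$$\omega=2\pi\,\operatorname{Re}\sqrt{\Big(2\pi\nu+\tfrac i2\,m\,U'(m)\Big)^2+m\big(f'(m)+\bar p\,U'(m)\big)}.\tag{5}$$

The number under the root is not real, so $\omega>0$.

**Theorem 3.1.** *Suppose (H1) and (H2) hold. There is a constant $C$, depending only on $\nu,m,\bar p,U,f$, such that for every $T\ge2$, every solution of (1) on $[0,T]$ with averages $m,\bar p$ satisfies*

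$$\|\rho(t)-m\|_\infty+\|V_x(t)-\bar p\|_\infty\le C\,e^{-\omega\min(t,\,T-t)},\qquad 1\le t\le T-1.\tag{6}$$

*For every $m>0$ and $\bar p\in\mathbb R$, the statement is false if $\omega$ is replaced by a larger number.*

The proof is given in Appendix A.

The theorem imposes no initial or terminal condition. It therefore also covers terminal costs $g(x,\rho(T,x))$, as in [1], and problems in which the final density is prescribed. Applying it on longer and longer intervals gives the following.

**Corollary 3.1.** *Suppose (H1) and (H2) hold. Every solution on $[0,\infty)$ converges to uniform flow at rate $\omega$, and every solution on $\mathbb R$ is a uniform flow. In particular, there is no non-uniform stationary state, travelling wave or time-periodic equilibrium.*

We now turn to existence and uniqueness for problem (1)–(3).

**Theorem 3.2.** *Suppose (H1) and (H2) hold. Let $\rho_0\ge0$ be smooth, periodic and not identically zero, and let $g$ be smooth with $g'$ periodic. Then (1)–(3) has a solution for every $T>0$. For $T\ge2$, every solution satisfies (6) on all of $[0,T]$, with a constant that may depend on $\rho_0$ and $g$ but not on $T$.*

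The proof is given in Appendix B.

**Theorem 3.3.** *Let $U(\rho)=1-\rho$ and $f=0$. For every $\nu>0$ there are positive numbers $T,m,\bar p,\delta$ such that (1)–(3), with*

$$\rho_0\equiv m,\qquad g(x)=\bar p\,x+\nu\delta\cos2\pi x,$$

*has at least three solutions. If $\nu$ is small, all three satisfy $0<\rho<1$ and $0<u<1$.*

The proof is given in Appendix C.

**Remark 3.1.** The cosine cannot be removed. If $\rho_0\equiv m$ and $g=\bar px$, then $\mathcal E(0)=0\le\mathcal E(T)$. By (4), $D\equiv0$, so the uniform flow is the only solution, for every $T$ and every $f$.

## 4. Related Works

**Traffic games:** The deterministic model is introduced in [3]. There the LWR solution is shown to be an equilibrium of MFG-LWR when the terminal cost is constant, and uniqueness is not addressed. The closest work to ours is [4], which studies the stability of uniform flow for the deterministic game with $f=-U^2/2$. It obtains linear stability, with a computer-assisted step. Small perturbations of constant states in a related pedestrian game are studied in [14]. Our results concern the nonlinear stochastic system with arbitrary data. The existence theory of [5] for congestion models does not cover (2), because $H_p(\rho,0)$ is unbounded in $\rho$.

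**Turnpike estimates:** Exponential estimates are known for monotone games [8], mildly non-monotone games [9], weak interactions [10] and displacement monotone games [11]. Without such conditions, the estimates of [12, 13] hold near a stationary state that satisfies a stability condition. A Lyapunov method for discounted potential games is developed in [15]. Theorem 3.1 applies to all equilibria, with no potential structure and no bound on the strength of the interaction. The passage from a differential inequality to a two-sided exponential bound, in Step 4 of Appendix A, follows [8].

**Bifurcation:** Cirant [6] constructs oscillating solutions of separable games by bifurcation from the constant state. The proof of Theorem 3.3 starts from such a bifurcation point. By Remark 3.1, the non-separable term destroys the bifurcating branch, so the multiple solutions have to be produced by a terminal forcing.

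**Deep learning:** The method of [1] minimizes the residuals of the two equations. Carmona and Zeng [16] use exponential turnpike estimates to improve the training of such methods over long horizons. Theorem 3.1 provides an estimate of this kind for the traffic game, with an explicit limit and rate.

## 5. Examples

### 5.1. Analytic Comparison

Let $\mathrm{dn}(\cdot,k)$ be the Jacobi elliptic function of modulus $k\in(0,1)$, and let $2\mathbf K$ be its period. For $c_*>0$, set

$$\psi(x)=4\nu\mathbf K\,c_*^{-1/2}\,\mathrm{dn}(2\mathbf Kx,k).$$

This function is positive, 1-periodic and non-constant. Since $\mathrm{dn}''=(2-k^2)\,\mathrm{dn}-2\,\mathrm{dn}^3$, the expression $2\nu^2\psi''/\psi+c_*\psi^2$ equals a constant $\Lambda$.

**Test 1 (separable case):** Take $U\equiv0$ and $f(\rho)=-c_*\rho$. Then $\rho=\psi^2$, $V=\Lambda t-\nu\log\rho$ solves (1) for all times, so Corollary 3.1 fails. For $U(\rho)=-\varepsilon\rho$ and the same $f$, it holds for every $\varepsilon>0$. If $\bar p=0$ and $c_*m>4\pi^2\nu^2$, then (5) gives

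$$\omega\sim\frac{2\pi^2\nu m\,\varepsilon}{\sqrt{c_*m-4\pi^2\nu^2}}\qquad\text{as }\varepsilon\to0 .$$

In this regime the non-separable term is the only source of decay.

**Test 2 (dimension two):** On $\mathbb T^2$, take $H=\frac12|p|^2-(1-\rho)p_1$. The pair

$$\rho=\psi(x_2)^2,\qquad V=c_*x_1-\nu\log\rho+\big(\Lambda-c_*+c_*^2/2\big)t$$

solves the MFG system for all times. The vehicles form permanent lanes, so Corollary 3.1 does not extend to dimension two.

### 5.2. Application (Traffic Flow)

Let $U(\rho)=1-\rho$. In terms of the flux $q=\rho u$, identity (4) reads

$$\frac d{dt}\int\Big(q+\frac{\rho^2}2\Big)=\nu\int\rho_x^2 .$$

This holds for every $f$ and every terminal cost, so it can be checked on a trained network without a reference solution. By Theorem 3.1, the graph of $(\rho,q)$ contracts exponentially to the point $\big(m,\,m(1-m-\bar p)\big)$. When $\bar p=0$, this point lies on the Greenshields diagram.

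For MFG-LWR with a periodic terminal cost, (5) gives $\omega=4\pi^2\nu$. For the cost of [4], without its speed constraint, we have $f=-\frac12(1-\rho)^2$, and a periodic terminal cost gives

$$\omega=2\pi\operatorname{Re}\sqrt{(2\pi\nu-im/2)^2+m(1-m)} .$$

As $\nu\to0$, this tends to $\pi\sqrt{m(4-5m)_+}$. For $m>4/5$ the monotonicity condition fails at the uniform flow itself, and Theorem 3.1 still applies for every $\nu>0$.

## 6. Conclusion

- The non-separable term of the traffic Hamiltonian produces a dissipation identity that does not involve the interaction cost.
- Every equilibrium is exponentially close to uniform flow, with the optimal rate and uniformly over the data.
- Classical equilibria exist for all smooth data and horizons, and they need not be unique.
- Persistent non-uniform states reappear in the separable case and in dimension two.

Our proofs require $\nu>0$, and we do not control the dependence of $C$ on $\nu$. We also do not know whether Theorem 3.1 holds when $f$ has cubic or faster growth.

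## Appendix A. Proof of Theorem 3.1

By Remark 2.1 we take $\bar p=0$. The positive constants $c$ and $C$ depend only on $\nu,m,U,f$. We set

$$\theta=\gamma/3\in[2/3,1),\qquad \tau=1/8,\qquad I_j=[j\tau,\,T-j\tau].$$

**Step 1: bounds in terms of $D$.** By (H1), $D\ge\nu\ell\|\rho_x\|_2^2$. Since $\rho$ takes the value $m$,

$$\|\rho\|_\infty^{3/2}\le m^{3/2}+\tfrac32\int\rho^{1/2}|\rho_x|\le m^{3/2}+\tfrac32m^{1/2}\|\rho_x\|_2 .$$

Thus $R=1+\|\rho\|_\infty$ satisfies $R^3\le C(1+D)$. Moreover, $\|f'(\rho)\|_2^2\le C\int(1+\rho)^{2\gamma-2}\le CR^{2\gamma-3}$. Using $\|f(\rho)_x\|_1\le\|f'(\rho)\|_2\|\rho_x\|_2$, we obtain

$$\|\rho\|_\infty^2+\|U(\rho)\|_\infty^2+\|f(\rho)\|_\infty+\|f(\rho)_x\|_1\le C(1+D)^\theta.\tag{A.1}$$

**Step 2: a bound independent of the data.** The function $y(t)=\int V-\min V$ is Lipschitz, and $0\le y\le\|p\|_2$. At a spatial minimum of $V$ we have $V_t\le-f(\rho)$. Hence $(\min V)'\le\|f(\rho)\|_\infty$ almost everywhere. Also,

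$$\frac d{dt}\int V=\int H\ge\tfrac14\|p\|_2^2-\|U(\rho)\|_\infty^2-\|f(\rho)\|_\infty .$$

By (A.1), $|\mathcal E|\le\|p\|_2^2+C(1+D)^\theta$. Setting $S=\|p\|_2^2+y^2+|\mathcal E|$, we conclude that

$$y'\ge\tfrac1{12}S-C_1D^\theta-C_1 .$$

Now put

$$z=y-\int_0^{\mathcal E}(1+|s|)^{\theta-1}\,ds .$$

By (4), $z'=y'+(1+|\mathcal E|)^{\theta-1}D$. Young's inequality gives

$$C_1D^\theta\le(1+|\mathcal E|)^{\theta-1}D+C(1+|\mathcal E|)^\theta\le(1+|\mathcal E|)^{\theta-1}D+\tfrac1{24}|\mathcal E|+C .$$

Since $1/\theta\le2$, we also have $|z|^{1/\theta}\le C(1+S)$. Therefore, almost everywhere,

$$z'\ge\tfrac1{24}S-C\ge c|z|^{1/\theta}-C.\tag{A.2}$$

The exponent $1/\theta$ exceeds 1. If $z(t)$ is above a fixed constant, (A.2) forces $z$ to blow up before time $t+\tau$. If $-z(t)$ is above that constant, $z$ blows up backward in time within the same delay. Hence $|z|\le C$ on $I_1$.

Integrating (A.2), we get

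$$\int_JS\,dt\le C\quad\text{for every interval }J\subset I_1\text{ of length }\tau.\tag{A.3}$$

So $|\mathcal E|\le C$ at some point of $[\tau,2\tau]$ and at some point of $[T-2\tau,T-\tau]$. Since $\mathcal E$ is nonincreasing,

$$\int_{I_2}D\,dt\le C.\tag{A.4}$$

**Step 3: uniform bounds.** For later use we introduce a parameter $\sigma\in[0,1]$ and consider

$$\rho_t=\nu\rho_{xx}+\sigma\big(\rho(p-U(\rho))\big)_x,\qquad p_t=-\nu p_{xx}+\sigma\big(\tfrac12p^2-U(\rho)p-f(\rho)\big)_x.\tag{A.5}$$

System (1) corresponds to $\sigma=1$.

**Lemma A.1.** *Let $(\rho,p)$ be a smooth periodic solution of (A.5) on $J=[t_0,t_1]$, with $\rho\ge0$ of mass $m$. Assume $|J|+\int_JD\,dt\le N$.*

*(a) If $\|p(t_1)\|_2\le N$, then $\int_J\|p\|_\infty^2\,dt\le C_N$.*

*(b) If $\|\rho(t_0)\|_\infty+\|p(t_1)\|_\infty\le N$, then $\|\rho\|_\infty+\|p\|_\infty\le C_N$ on $J$.*

*The constant $C_N$ does not depend on $\sigma$.*

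*Proof.* For any smooth function $\zeta$, the term $(p^2/2)_x$ integrates to zero against $\zeta'(p)$. Thus

$$-\frac d{dt}\int\zeta(p)+\nu\int\zeta''(p)p_x^2=-\sigma\int\zeta''(p)\,p_x\big(U(\rho)p+f(\rho)\big).\tag{A.6}$$

(a) Take $\zeta(p)=(1+p^2)^{1/(2\theta)}$. Since $1<1/\theta\le2$, we have

$$|p|\le\zeta\le1+p^2,\qquad|\zeta'|\le C\zeta^{1-\theta},\qquad(\zeta')^2\le C\zeta\zeta'',\qquad p^2\zeta''\le C\zeta .$$

Let $Y=\int\zeta(p)\ge1$ and $G=\int\zeta''(p)p_x^2$. Then

$$\|\zeta(p)\|_\infty\le Y+\int|\zeta'(p)p_x|\le Y+C(YG)^{1/2}.\tag{A.7}$$

By (A.1), the term of (A.6) containing $U$ is at most $\frac\nu4G+C(1+D)Y$. The term containing $f$ equals $\sigma\int\zeta'(p)f(\rho)_x$. By (A.1), Young's inequality and (A.7), it is at most

$$C\|\zeta(p)\|_\infty^{1-\theta}(1+D)^\theta\le C\|\zeta(p)\|_\infty+C(1+D)\le\tfrac\nu4G+C(1+D)Y .$$

Hence $-Y'+\frac\nu2G\le C(1+D)Y$. Gronwall's inequality, applied backward from $t_1$, bounds $\sup_JY$ and $\int_JG\,dt$. Then (A.7) gives (a).

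(b) The term containing $U$ drops out of the derivative of $\int\rho^{12}$, so

$$\frac d{dt}\int\rho^{12}=-132\int\rho^{10}\rho_x(\nu\rho_x+\sigma\rho p)\le C\|p\|_\infty^2\int\rho^{12}.$$

By (a), $\|\rho\|_{12}\le C_N$ on $J$, and hence $\|f(\rho)\|_4\le C_N$. Taking $\zeta=p^4$ in (A.6) gives

$$-\frac d{dt}\int p^4\le C\int\big(U(\rho)^2p^4+f(\rho)^2p^2\big)\le C(1+D)\int p^4+C_N .$$

Thus $\|p\|_4\le C_N$, and both fluxes in (A.5) are bounded in $L^2(\mathbb T)$ uniformly on $J$. The operator $\partial_xe^{\nu r\partial_x^2}$ maps $L^2$ to $L^\infty$ with norm at most $Cr^{-3/4}$. Duhamel's formula, forward for $\rho$ and backward for $p$, proves (b). ∎

Fix $t\in I_4$. By (A.3), there is $t_2\in[t+\tau,t+2\tau]$ with $\|p(t_2)\|_2\le C$. By (A.4) and part (a) on $[t,t_2]$, there is $t_1\in[t,t+\tau]$ with $\|p(t_1)\|_\infty\le C$. By (A.4) and (A.1), there is $t_0\in[t-\tau,t]$ with $\|\rho(t_0)\|_\infty\le C$. Part (b) now gives

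$$h(t):=\|\rho(t)-m\|_\infty+\|p(t)\|_\infty\le C\quad\text{on }I_4.\tag{A.8}$$

**Step 4: a strict Lyapunov functional.** Take $\zeta=p^2/2$ in (A.6). Since $\int p_x(U(m)p+f(m))=0$, we may replace $U(\rho)$ and $f(\rho)$ by their differences with $U(m)$ and $f(m)$. By (A.8) and Poincaré's inequality, on $I_4$,

$$-\frac12\frac d{dt}\|p\|_2^2+\nu\|p_x\|_2^2\le C\|p_x\|_2\|\rho-m\|_2\le\frac\nu2\|p_x\|_2^2+C_2D .$$

The functional $\mathcal F=\mathcal E-\|p\|_2^2/(4C_2)$ therefore satisfies

$$\mathcal F'\le-\frac D2-\frac\nu{4C_2}\|p_x\|_2^2\le-c\,h^2 .$$

Since $|\mathcal F|\le Ch^2$, we get $\mathcal F'\le-\beta|\mathcal F|$ for some $\beta>0$. Thus both $e^{\beta t}\mathcal F$ and $e^{-\beta t}\mathcal F$ are nonincreasing on $I_4$, and

$$-Ce^{-\beta(T-t)}\le\mathcal F(t)\le Ce^{-\beta t}.$$

Integrating $\mathcal F'\le-ch^2$ gives

$$\int_r^{T-r}h^2\,dt\le Ce^{-\beta r},\qquad\tfrac12\le r\le\tfrac T2.\tag{A.9}$$

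**Step 5: the rate.** The pair $w=(\rho-m,p)$ has zero mean. On $I_4$ it solves $w_t=\mathcal Lw+\mathcal N(w)_x$, where $|\mathcal N(w)|\le C|w|^2$. On the mode $e^{ikx}$, with $k\in2\pi\mathbb Z$ and $k>0$, the operator $\mathcal L$ acts as the matrix

$$-ik\big(U(m)+\tfrac12mU'(m)\big)I+kB_k,\qquad B_k=\begin{pmatrix}-\xi_k&im\\-if'(m)&\xi_k\end{pmatrix},\qquad\xi_k=\nu k+\tfrac i2mU'(m).$$

Negative $k$ are obtained by conjugation. We have $B_k^2=\lambda_k^2I$, where $\lambda_k=\sqrt{\xi_k^2+mf'(m)}$.

For every real $k>0$, both $\xi_k$ and $\lambda_k$ lie in the open fourth quadrant. Hence

$$\frac d{dk}\operatorname{Re}\lambda_k=\nu\operatorname{Re}(\xi_k/\lambda_k)>0 .$$

Also $\lambda_k\sim\nu k$ as $k\to\infty$. It follows that $k\operatorname{Re}\lambda_k\ge\max(\omega,ck^2)$ for $k\ge2\pi$, and that the projections $\frac12(I\pm B_k/\lambda_k)$ are uniformly bounded. Let $\Pi^\pm$ be the corresponding Fourier multipliers, taken to vanish on constants. The Cauchy–Schwarz inequality on Fourier series gives, for $r>0$,

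$$\|e^{\mp r\mathcal L}\Pi^\pm\varphi\|_\infty+\|e^{\mp r\mathcal L}\Pi^\pm\varphi_x\|_\infty\le C\,\Gamma(r)\|\varphi\|_2,\qquad\Gamma(r)=(1+|r|^{-3/4})e^{-\omega|r|}.\tag{A.10}$$

Apply Duhamel's formula to $\Pi^-w$ forward from $t=\frac12$, and to $\Pi^+w$ backward from $t=T-\frac12$. With $d(t)=\min(t,T-t)$, we obtain

$$h(t)\le Ce^{-\omega d(t)}+C\int_{I_4}\Gamma(t-s)\,h(s)^2\,ds\tag{A.11}$$

for $1\le t\le T-1$. By (A.8), this inequality holds on all of $I_4$ after increasing $C$.

Split the integral according to the value of $d(s)$.

- Where $d(s)<d(t)/2$, we have $|t-s|\ge d(t)/2$. This part is at most $Ce^{-\omega d(t)/2}$.
- On the rest, we use Hölder's inequality with $\Gamma\in L^{5/4}(\mathbb R)$, together with (A.8) and (A.9). This part is at most $Ce^{-\beta d(t)/10}$.

Thus $h\le Ce^{-\beta_0d}$ on $I_4$ for some $\beta_0\in(0,\omega)$. We decrease $\beta_0$ so that $2^j\beta_0\ne\omega$ for all integers $j$.

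Suppose that $h\le Ce^{-\beta'd}$ with $2\beta'\ne\omega$. Then $h(s)^2\le C(e^{-2\beta's}+e^{-2\beta'(T-s)})$, and (A.11) yields $h\le Ce^{-\min(2\beta',\omega)d}$. Finitely many repetitions prove (6).

**Step 6: optimality.** Let $w_0$ be a nonzero real solution of $\partial_tw_0=\mathcal Lw_0$ with frequencies $\pm2\pi$ and $\Pi^+w_0=0$. Then $\|w_0(t)\|_\infty$ is comparable to $e^{-\omega t}$. Consider

$$w(t)=\epsilon w_0(t)+\int_0^te^{(t-s)\mathcal L}\Pi^-\mathcal N(w)_x\,ds-\int_t^\infty e^{(t-s)\mathcal L}\Pi^+\mathcal N(w)_x\,ds$$

among continuous functions with the norm $\sup_{t\ge0}e^{\omega t}\|w(t)\|_\infty$. We have $\int_0^\infty\Gamma(t-s)e^{-2\omega s}ds\le Ce^{-\omega t}$. By (A.10), for small $\epsilon$ the right-hand side is a contraction on a ball of radius $O(\epsilon)$. Its fixed point satisfies $w=\epsilon w_0+O(\epsilon^2)$ in this norm.

The fixed point is smooth for $t>0$ by interior regularity for the heat equation [18], and $\rho>0$ when $\epsilon$ is small. We recover $V$ from $V_x=p$ and $V_t=-\nu p_x+H$. After a time shift, this is a solution on $[0,\infty)$ with $h(t)\ge c\,\epsilon\,e^{-\omega t}$. Restricting it to $[0,T]$, taking $t=T/2$ and letting $T\to\infty$ excludes every larger rate. ∎

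## Appendix B. Proof of Theorem 3.2

Take $\bar p=0$, and extend $U$ and $f$ smoothly to $\mathbb R$. Let $w^*$ be the solution of (A.5) with $\sigma=0$, $\rho(0)=\rho_0$ and $p(T)=g'$.

For $w=(\rho,p)\in C([0,T]\times\mathbb T)^2$, let $\Phi(w)$ be the pair that solves the forward and backward heat equations with zero data and with sources $(\rho H_p(\rho,p))_x$ and $(H(\rho,p))_x$. Hölder estimates for the heat equation [18] show that $\Phi$ is continuous and compact. By the Leray–Schauder theorem, it suffices to bound the solutions of $w=w^*+\sigma\Phi(w)$ uniformly in $\sigma\in[0,1]$.

Such a solution solves (A.5). It is smooth by bootstrapping, $\rho\ge0$ by the maximum principle, and $\int\rho=m$. Define

$$V(t)=g+\int_t^T(\nu p_x-\sigma H)\,ds .$$

Then $V_x=p$, and $(\rho,V)$ solves (1) with the Hamiltonian $\sigma H$. Proposition 2.1 applies to this Hamiltonian. The maximum principle for $V$ and (A.1) give

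$$\|V(0)\|_\infty\le\|g\|_\infty+C\int_0^T(1+D)^\theta\,dt .$$

We have $\mathcal E(0)=\int\eta(\rho_0)-\int\rho_0'V(0)$ and $\mathcal E(T)\ge-2m\|g'\|_\infty$. Therefore

$$\int_0^TD\,dt=\mathcal E(0)-\mathcal E(T)\le C+C\Big(\int_0^TD\,dt\Big)^\theta,$$

where $C$ now also depends on $T$, $\rho_0$ and the $C^1$ norm of $g$. Since $\theta<1$, the integral of $D$ is bounded. Lemma A.1(b) then bounds $w$, which proves existence.

For the last assertion, let $T\ge2$. By Theorem 3.1, it remains to bound $h$ on $[0,1]$ and on $[T-1,T]$. On $[0,1]$, we apply the bound just proved with the terminal cost $V(1,\cdot)-V(1,0)$, whose $C^1$ norm is controlled by (6). On $[T-1,T]$, the integral of $D$ equals $\mathcal E(T-1)-\mathcal E(T)\le C$, and Lemma A.1(b) applies. ∎

## Appendix C. Proof of Theorem 3.3

**Step 1: rescaling.** For $\varepsilon>0$, set $m=2\pi\nu\varepsilon$ and $\bar p=8\pi\nu/\varepsilon$, and write

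$$\rho=m(1+\mu),\qquad V_x=\bar p+2\pi\nu P .$$

Use $4\pi^2\nu t$ and $2\pi\big(x-(1-m-\bar p)t\big)$ as new variables, still denoted by $t$ and $x$. From now on $T$ is the rescaled horizon. The system becomes

$$\mu_t=\mu_{xx}+\big((1+\mu)(P+\varepsilon\mu)\big)_x,\qquad P_t=-P_{xx}+\big(\tfrac12P^2+4\mu+\varepsilon\mu P\big)_x,\tag{C.1}$$

for $2\pi$-periodic functions of zero mean. It does not contain $\nu$, and it makes sense at $\varepsilon=0$.

We will find, for some $\varepsilon>0$, three small solutions of (C.1) with $\mu(0)=0$ and with the same $P(T)$, a first harmonic of amplitude $\delta>0$. After a translation they give three solutions of (1)–(3), as in the statement. Moreover,

$$1-u=2\pi\nu\big(\varepsilon(1+\mu)+4/\varepsilon+P\big),$$

so $0<\rho<1$ and $0<u<1$ when $\nu$ is small.

**Step 2: reduction to one parameter.** Let $\Pi$ be the projection onto the span of $\cos x$ and $\sin x$, and let $T_*=2\pi/(3\sqrt3)$. We solve (C.1) with the conditions

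$$\mu(0)=0,\qquad(I-\Pi)P(T)=0,\qquad\Pi P(0)=\sqrt3\,r\sin x.\tag{C.2}$$

After rescaling time to $[0,1]$, this is a smooth equation for zero-mean pairs in the parabolic Hölder space $C^{1+\alpha/2,\,2+\alpha}$, with parameters $(r,T,\varepsilon)$. Consider its linearization at $\mu=P=0$ and $(r,T,\varepsilon)=(0,T_*,0)$. It is a compact perturbation of the uncoupled forward and backward heat problems, so it is Fredholm of index zero.

To see that it is injective, write $P=v_x$. The Fourier coefficients of an element of the kernel satisfy

$$\hat\mu_k'=-k^2(\hat\mu_k+\hat v_k),\qquad\hat v_k'=k^2\hat v_k+4\hat\mu_k .$$

For $|k|=1$, both have zero initial data and vanish. For $|k|\ge2$, we have

$$\hat\mu_k''=(k^4-4k^2)\hat\mu_k,\qquad\hat\mu_k(0)=0,\qquad\hat\mu_k'(T_*)+k^2\hat\mu_k(T_*)=0 .$$

Since $k^4-4k^2\ge0$, these coefficients vanish too.

The implicit function theorem gives a locally unique small solution of (C.1)–(C.2). It depends smoothly on $(r,T,\varepsilon)$ near $(0,T_*,0)$, and it vanishes for $r=0$.

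**Step 3: expansion at $\varepsilon=0$.** By reflection symmetry and uniqueness, $\mu$ is even and $P$ is odd in $x$. Hence $P(T)=-A(r,T)\sin x$ for a smooth function $A$. With $P=v_x$, the expansion in $r$ has the form

$$(\mu,v)=r(\mu_1,v_1)\cos x+r^2(a,b)\cos2x+r^3\big[(\mu_3,v_3)\cos x+(\cdots)\cos3x\big]+O(r^4).$$

At first order,

$$\mu_1=\sin\sqrt3t,\qquad v_1=-2\sin(\sqrt3t+\pi/3).$$

Thus $\partial_rA(0,T)=v_1(T)$ changes sign at $T_*$. We claim that $v_3(T_*)\ne0$ when $T=T_*$.

Put $Q=v_1^2$. From $v_1'=v_1+4\mu_1$ we get $\mu_1v_1=Q'/8-Q/4$. Direct integration gives

$$Q(0)=3,\qquad Q(T_*)=0,\qquad\int_0^{T_*}Q\,dt=2T_*+\tfrac12,\qquad\int_0^{T_*}Q^2\,dt=6T_*+\tfrac94 .$$

At second order,

$$a'=-4(a+b)-\mu_1v_1,\qquad b'=4(a+b)-Q/4,\qquad a(0)=b(T_*)=0 .$$

Adding the equations shows that $a+b=c_0-Q/8$ for a constant $c_0$. Then $b'=4c_0-\frac34Q$ and $b(0)=c_0-\frac38$. The condition $b(T_*)=0$ gives

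$$c_0=\frac{3(2T_*+1)}{4(4T_*+1)} .$$

At third order,

$$\mu_3'=-\mu_3-v_3+\tfrac12av_1-b\mu_1,\qquad v_3'=v_3+4\mu_3+bv_1,\qquad\mu_3(0)=v_3(0)=0 .$$

Therefore

$$(v_1\mu_3-\mu_1v_3)'=\tfrac12aQ-2b\mu_1v_1=\tfrac12(a+b)Q-\tfrac14bQ' .$$

Integrating over $[0,T_*]$, with the last term integrated by parts, we find

$$-\mu_1(T_*)v_3(T_*)=\int_0^{T_*}\Big(\tfrac32c_0Q-\tfrac14Q^2\Big)dt+\tfrac34\Big(c_0-\tfrac38\Big)=-\frac{3T_*}8+\frac9{32(4T_*+1)} .$$

This is negative because $T_*>1$, and the claim follows.

**Step 4: three solutions.** We have $A(r,T_*)=v_3(T_*)r^3+O(r^4)$. Fix a small $r_3>0$ with $A(r_3,T_*)\ne0$. Then fix $T$ near $T_*$ such that $v_1(T)A(r_3,T)<0$. There are $0<r_1<r_2<r_3$ with $A(r_1,T)\ne0$ and $A(r_2,T)=0$. Choose

$$0<\delta<\min\big(|A(r_1,T)|,\,|A(r_3,T)|\big).$$

For small $\varepsilon>0$, the amplitude of the first harmonic $P(T)$ is a continuous function of $r$. It is zero at $r=0$, above $\delta$ at $r_1$, below $\delta$ at $r_2$, and above $\delta$ at $r_3$. It therefore equals $\delta$ at three distinct positive values of $r$.

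Translate the three solutions in $x$ so that their terminal values $P(T)$ coincide. The condition $\mu(0)=0$ is preserved. The solutions remain distinct, because the amplitude of $\Pi P(0)$ is $\sqrt3\,r$. ∎
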